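# A Mixed-Integer Convex Method for Nonlinear Network Flow Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an attacker who removes arcs from a network with nonlinear potential-based flows in order to maximize the operator's minimal total load shed. The exact method of Schmidt and Thürauf for this bilevel problem needs a homogeneous flow law and connected interdicted networks, and it solves a nonconvex mixed-integer problem in every iteration. We keep only their assumption that the zero flow is strictly feasible and obtain three results. First, if all nodes share one potential interval and the flow bounds are redundant, the bilevel problem is equivalent to a single mixed-integer convex problem whose only integer variables are the interdiction decisions. On such instances, the earlier method can need exponentially many iterations. Second, for arbitrary bounds, we give an exact algorithm that alternates between the follower's problem and a mixed-integer convex master problem. For power laws of degree at least one and a positive tolerance, we bound its number of iterations independently of the number of attacks; the bound is exponential in the number of entries and exits. Third, for gas networks, tightening a single bound in the first setting makes the problem $\Sigma_2^p$-hard.

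*2020 Mathematics Subject Classification.* 90C11, 90C25, 90C35, 90C60.

*Key words and phrases.* Network interdiction, Potential-based flows, Mixed-integer convex optimization, Polynomial hierarchy.

## 1. Introduction

Network interdiction is a standard tool for finding the weak points of an infrastructure; see the survey [18]. A leader destroys parts of a network, and a follower then operates the remainder as well as possible. If the follower solves a linear problem, duality merges the two levels into one.

This paper deals with potential-based flows, which describe gas, hydrogen, and water networks [9, 14]. The follower minimizes the total load shed subject to nonlinear equations that tie arc flows to node potentials. His feasible set is in general nonconvex, so that duality does not apply directly.

The closest earlier work is by Schmidt and Thürauf [17]. They obtain upper bounds by forcing the follower to scale a reference load uniformly, and they exclude evaluated attacks by no-good cuts. Their main result [17, Theorem 14] states that this procedure is finite and exact under three assumptions: the zero flow is strictly feasible, the flow law is homogeneous, and no attack disconnects the network. Each upper bound requires solving a nonconvex mixed-integer problem, and the disconnected case is left open. Other approaches relax the gas physics [1] or treat the follower as a general mixed-integer nonlinear problem inside a nested branch-and-cut method [15]. The throughput problem of the follower is treated as a nonconvex problem in [13]. For one entry and one exit, it is solved in [9].

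We use only the first of the three assumptions, except where stated otherwise.

1. **One convex problem.** Suppose that all nodes have the same potential interval and that the flow bounds are redundant; a slightly weaker condition suffices. Then the interdiction problem is equivalent to one mixed-integer convex problem of linear size with no additional integer variables (Theorem 8). For gas networks, it is a mixed-integer second-order cone problem. In contrast, the method of [17] can need exponentially many iterations on such instances with three nodes (Proposition 2).
2. **An exact method for all bounds.** Theorem 12 extends [17, Theorem 14] to disconnected networks and non-homogeneous flow laws, with mixed-integer convex master problems. For power laws of degree $r\ge1$ and an absolute tolerance $\varepsilon>0$, at most $(1+8\kappa Q/\varepsilon)^{|T|}$ iterations are needed. Here, $Q$ is the total demand, $T$ is the set of entries and exits, and $\kappa$ is an explicit condition number. As in [17], each iteration solves the follower's problem globally.
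3. **A limit.** For gas networks with a cardinality budget, a gap version of the problem is in NP in the first setting. It becomes $\Sigma_2^p$-hard if one potential bound or one flow bound is tightened (Theorem 14).

Several of our tools are known. Potential-based flows minimize a convex energy [6, 12]. The rule that an exit is served as far as its minimum pressure permits goes back to Bhave [3], and convex energy models for such pressure-dependent outflows are established in hydraulics [7]. Our comparison arguments are in the spirit of the monotonicity results in [21] and the sensitivity results in [8]. Tasseff et al. [19] encode flow physics by a convex duality-gap constraint for network design with fixed demands. Collecting follower responses in a master problem is the idea of column-and-constraint generation [22]. What we add is a proof that the energy minimizer solves the nonconvex follower's problem in the first setting, and its use as a response to all attacks at once in the general setting. Related hardness results concern gas bookings [20] and trilevel games with linear followers [4]. We are not aware of an earlier $\Sigma_2^p$-hardness result for the present bilevel problem.

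Section 2 states the model, and Section 3 shows where uniform scaling fails. The convex reformulation is derived in Section 4 and the general algorithm in Section 5. Section 6 contains the complexity results, and Section 7 lists open questions.

## 2. Problem Statement and Preliminary Results

Let $G=(V,A)$ be a directed graph, possibly with parallel arcs. The entries $V_+$ and the exits $V_-$ are disjoint sets of nodes, and $T=V_+\cup V_-$ is the set of terminals. We set $\sigma_u=1$ for entries and $\sigma_u=-1$ for exits. Every arc has a continuous, strictly increasing, and odd flow law $f_a\colon\mathbb R\to\mathbb R$. The model of [17] is the case $f_a=\Lambda_a\varphi$ with $\Lambda_a>0$.

We are given a balanced load $\ell\in\mathbb R^T_{\ge0}$ with total demand $Q=\sum_{u\in V_-}\ell_u>0$. The load $z_u$ that is actually injected or withdrawn at a terminal lies in $[0,c_u]$, where $c_u=\ell_u$ for exits. In the notation of [17], we have $z_u=(1-\lambda_u)\ell_u$, and $c_u=(1-\lambda_u^-)\ell_u$ for entries. The throughput of $z$ is $\operatorname{val}(z)=\sum_{u\in V_-}z_u$.

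The leader picks an attack $x$ from a nonempty set $X\subseteq\{0,1\}^A$ that is described by linear constraints. The graph $G(x)$ consists of all nodes and the arcs with $x_a=0$. Paths and components always ignore arc directions. A *state* of $G(x)$ is a triple $(z,q,\pi)$ with $z\ge0$ and

$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=\begin{cases}\sigma_uz_u,&u\in T,\\0,&u\in V\setminus T,\end{cases}\tag{1}$$

$$q_a=0\ \text{ if }x_a=1,\qquad \pi_u-\pi_v=f_a(q_a)\ \text{ if }x_a=0,\qquad a=(u,v)\in A.\tag{2}$$

A state is *feasible* if

$$z\le c,\qquad q^-\le q\le q^+,\qquad \pi^-\le\pi\le\pi^+,\tag{3}$$

where all bounds are finite. The follower's problem and the interdiction problem are

$$\psi(x)=\min\{Q-\operatorname{val}(z):(z,q,\pi)\text{ is a feasible state of }G(x)\},\tag{4}$$

$$\psi^*=\max_{x\in X}\psi(x).\tag{5}$$

The following three assumptions are those of [17]. Only the first one is in force throughout the paper.

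**Assumption 1.** We have $\underline\pi:=\max_u\pi_u^-<\min_u\pi_u^+=:\bar\pi$, and $\bar q_a:=\min\{-q_a^-,q_a^+\}>0$ for all $a\in A$.

**Assumption 2.** There is an $r>0$ with $f_a(q)=\Lambda_a\operatorname{sgn}(q)|q|^r$ for all $a\in A$.

**Assumption 3.** The graph $G(x)$ is connected for all $x\in X$.

Gas networks correspond to $r=2$ and water networks to $r=1.852$. We write $\Delta=\bar\pi-\underline\pi$. The zero flow with constant potential $\underline\pi$ is feasible, so the minimum in (4) exists by compactness.

Our strongest result holds for the following class of bounds.

**Assumption 4.** Every entry has $\pi_u^+=\bar\pi$, and every exit has $\pi_u^-=\underline\pi$. Every arc satisfies $\bar q_a\ge Q$ or $f_a(\bar q_a)\ge\Delta$.

This covers networks with one global potential interval and no flow bounds, which is the setting of, e.g., [5]. Our basic tool is a decomposition of the difference of two states.

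**Lemma 1.** *Let $(z,q,\pi)$ and $(z',q',\pi')$ be states of $G(x)$, and let $d=\pi'-\pi$. Then $q'-q$ is a sum of path flows with positive weights such that the following holds.*

*(i) The function $d$ strictly decreases along each path.*

*(ii) Each path leads from a terminal with $\sigma_u(z'_u-z_u)>0$ to a terminal with $\sigma_u(z'_u-z_u)<0$. The paths that start or end at $u$ have total weight $|z'_u-z_u|$.*

*(iii) The difference $\operatorname{val}(z')-\operatorname{val}(z)$ equals the weight of the paths from entries to exits minus the weight of the paths from exits to entries.*

*Proof.* For an arc $a=(u,v)$ of $G(x)$, the number $d_u-d_v=f_a(q'_a)-f_a(q_a)$ has the sign of $q'_a-q_a$. Hence, the flow $q'-q$ runs strictly downhill with respect to $d$ and contains no cycle. Flow decomposition gives (i) and (ii). By (ii), the change of the throughput is the weight of the paths ending at exits minus the weight of those starting at exits. This is (iii). □

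Comparing a state with $(0,0,0)$ shows that its flow consists of paths of decreasing potential from entries with $z_u>0$ to exits with $z_v>0$. In particular, $|q_a|\le\operatorname{val}(z)$ holds for all arcs.

## 3. Why Uniform Scaling Is Not Enough

Algorithm 1 of [17] keeps a reference load $\ell^*$. Initially, this is $\ell$, and later it is the follower's optimal load for the best attack found so far. For each attack not yet excluded, consider the largest $\theta\in[0,1]$ such that $\theta\ell^*$ can be transported. The maximum of $Q-\theta\operatorname{val}(\ell^*)$ over these attacks serves as an upper bound. One attack is evaluated and excluded per iteration until the relative gap falls below a tolerance. The absolute gap is used while the lower bound is zero.

Uniform scaling makes all exits pay for a shortage at one of them. This can keep the gap open for a long time.

**Proposition 2.** *For every $K\in\mathbb N$, there is a gas network with three nodes and $4K$ arcs that satisfies Assumptions 1–4 and on which Algorithm 1 of [17] needs at least $\binom{2K}{K}$ iterations for every tolerance of at most $1/3$.*

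*Proof.* Join one entry to each of two exits by $2K$ parallel arcs with $\Lambda_a=1$. Each exit demands $2K$, so that $Q=4K$. The potential bounds are $[1,2]$, the flow bounds are $\pm Q$, and at most $K$ arcs may be attacked.

Each surviving arc carries at most one unit. If $j_1$ and $j_2$ arcs are removed on the two sides, the unique optimal withdrawals are thus $2K-j_1$ and $2K-j_2$. Hence, $\psi^*=K$, and $\ell^*$ is always at least $3K/2$ at one of the exits. Removing $K$ arcs at this exit forces $\theta\le2/3$, which gives $Q-\theta\operatorname{val}(\ell^*)\ge4K/3$.

The gap therefore stays at least $1/3$ until, for one of the two exits, all $\binom{2K}{K}$ attacks on $K$ of its arcs have been excluded. □

## 4. A Convex Approach for Computing the Load Shed

We replace uniform scaling by a local rule. Each terminal exchanges as much flow as its own potential bound allows. To make this precise, we set

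$$p_u=\begin{cases}\pi_u^+,&u\in V_+,\\ \pi_u^-,&u\in V_-,\end{cases}\qquad P^+=\max_{u\in V_+}\pi_u^+,\qquad P^-=\min_{u\in V_-}\pi_u^-,\qquad D=P^+-P^-.$$

Assumption 1 implies $p_u\in[P^-,P^+]$ for all terminals and $D\ge\Delta$.

### 4.1. Equilibria

A *limit vector* is a vector $b\in\mathbb R^T$ with $0\le b\le c$. It need not be balanced.

**Definition 3.** For a limit vector $b$, a state of $G(x)$ is a *$b$-equilibrium* if $z\le b$ and every terminal satisfies

$$z_u>0\implies\sigma_u(p_u-\pi_u)\ge0,\qquad z_u<b_u\implies\sigma_u(p_u-\pi_u)\le0.\tag{6}$$

An equilibrium may violate the flow and potential bounds in (3). On the other hand, every feasible state $(z,q,\pi)$ is a $z$-equilibrium.

Let $F_a(q)=\int_0^qf_a(s)\,\mathrm ds$, and consider the convex problem

$$\min_{z,q}\ J(z,q):=\sum_{a\in A}F_a(q_a)-\sum_{u\in T}\sigma_up_uz_u\quad\text{s.t.}\quad(1),\ \ 0\le z\le b,\ \ q_a=0\text{ if }x_a=1.\tag{7}$$

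**Lemma 4.** *For every attack $x$ and every limit vector $b$, Problem (7) has a solution. Every solution extends to a $b$-equilibrium with $\pi\in[P^-,P^+]^V$.*

*Proof.* The functions $F_a$ are coercive and continuously differentiable, and the constraints are linear. Thus, a solution exists, and every solution has KKT multipliers $\pi$ for (1). Stationarity in $q$ is (2), and the KKT conditions for $z$ are (6).

Now replace each $\pi_u$ by the nearest point of $[P^-,P^+]$. This preserves (6) because $p_u\in[P^-,P^+]$. It also preserves (2) on arcs without flow. An arc with nonzero flow lies on a path of decreasing potential from an entry with $z_u>0$ to an exit with $z_v>0$. By (6), we have $\pi_u\le P^+$ and $\pi_v\ge P^-$. So no potential on this path is changed. □

Next, we show that equilibria are unique in $(z,q)$ and depend on $b$ in a Lipschitz manner.

**Lemma 5.** *Let $(z,q,\pi)$ be a $b$-equilibrium and $(z',q',\pi')$ a $b'$-equilibrium of $G(x)$. Then*

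$$\|q'-q\|_\infty\le\|b'-b\|_1,\qquad|\operatorname{val}(z')-\operatorname{val}(z)|\le\|b'-b\|_1.$$

*In particular, $x$ and $b$ determine $z$, $q$, and the potential differences within each component of $G(x)$.*

*Proof.* Call a terminal *exceptional* if $z'_u>z_u=b_u$ or $z_u>z'_u=b'_u$. In this case, $|z'_u-z_u|\le|b'_u-b_u|$ holds.

Let $u$ be any other terminal, and let $d=\pi'-\pi$. If $z'_u>z_u$, then $z_u<b_u$ and $z'_u>0$. By (6), we get $\sigma_u(p_u-\pi_u)\le0\le\sigma_u(p_u-\pi'_u)$, that is, $\sigma_ud_u\le0$. Symmetrically, $z'_u<z_u$ implies $\sigma_ud_u\ge0$. In both cases, $\sigma_u(z'_u-z_u)d_u\le0$.

A path from Lemma 1 without an exceptional end would therefore have $d\le0$ at its start and $d\ge0$ at its end. This contradicts Lemma 1(i). Hence, all paths together have weight at most $\|b'-b\|_1$, which gives both estimates. For $b=b'$, we obtain $q=q'$, and the rest follows from (1) and (2). □

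Problem (7) does not maximize the throughput explicitly. Nevertheless, no feasible state does better.

**Theorem 6.** *Let $(z,q,\pi)$ be a $b$-equilibrium of $G(x)$. Every feasible state $(z',q',\pi')$ of $G(x)$ with $z'\le b$ satisfies $\operatorname{val}(z')\le\operatorname{val}(z)$.*

*Proof.* Otherwise, Lemma 1 yields a path from an entry $u$ with $z'_u>z_u$ to an exit $v$ with $z'_v>z_v$. Then $z_u<b_u$ and $z_v<b_v$. By (6) and (3),

$$\pi_u\ge\pi_u^+\ge\pi'_u,\qquad\pi_v\le\pi_v^-\le\pi'_v.$$

Thus, $d_u\le0\le d_v$, which contradicts Lemma 1(i). □

Let $\psi_0(x)=Q-\operatorname{val}(z)$ be the load shed of a $c$-equilibrium $(z,q,\pi)$ of $G(x)$. We call $x$ *regular* if $(z,q)$ extends to a feasible state. Theorem 6 shows that

$$\psi_0(x)\le\psi(x),\quad\text{with equality if $x$ is regular.}\tag{8}$$

### 4.2. The Single-Level Reformulation

Let $F_a^*(y)=\sup_q\,(qy-F_a(q))$ be the convex conjugate, which may take the value $+\infty$. We have $F_a(q)+F_a^*(y)\ge qy$, with equality if and only if $y=f_a(q)$. Using the duality-gap technique of [19], we describe equilibria by the system

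$$\begin{aligned}
&(1),\quad 0\le z\le b,\quad |q_a|\le(1-x_a)Q,&&a\in A,&&\text{(9a)}\\
&|\pi_u-\pi_v-y_a|\le x_aD,&&a=(u,v)\in A,&&\text{(9b)}\\
&P^-\le\pi_u\le P^+,&&u\in V,&&\text{(9c)}\\
&\mu_u\ge0,\quad\mu_u\ge\sigma_u(p_u-\pi_u),&&u\in T,&&\text{(9d)}\\
&\sum_{a\in A}\big(F_a(q_a)+F_a^*(y_a)\big)+\sum_{u\in T}b_u\mu_u\le\sum_{u\in T}\sigma_up_uz_u.&&&&\text{(9e)}
\end{aligned}$$

We denote it by $E(x,b)$. For fixed $b$, Constraints (9a)–(9d) are polyhedral in $(x,z,q,\pi,y,\mu)$, and (9e) is convex.

**Lemma 7.** *Let $x\in\{0,1\}^A$. A triple $(z,q,\pi)$ extends to a solution of $E(x,b)$ if and only if it is a $b$-equilibrium of $G(x)$ with $\pi\in[P^-,P^+]^V$.*

*Proof.* Suppose that (9a)–(9d) hold. Each arc $a=(u,v)$ has $q_a=0$ or $y_a=\pi_u-\pi_v$. Together with (1), this gives $\sum_aq_ay_a=\sum_{u\in T}\sigma_uz_u\pi_u$. Consequently, the left-hand side of (9e) minus its right-hand side equals

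$$\sum_{a\in A}\big(F_a(q_a)+F_a^*(y_a)-q_ay_a\big)+\sum_{u\in T}(b_u-z_u)\mu_u+\sum_{u\in T}z_u\big(\mu_u-\sigma_u(p_u-\pi_u)\big).\tag{10}$$

All summands are nonnegative, so (9e) holds if and only if all of them vanish. The first sum then gives (2), and the other two give (6).

Conversely, take a $b$-equilibrium that satisfies (9c). Set $y_a=f_a(q_a)$ and $\mu_u=\max\{0,\sigma_u(p_u-\pi_u)\}$. Constraint (9a) holds because $|q_a|\le\operatorname{val}(z)\le Q$. On attacked arcs, we have $y_a=0$, and (9b) follows from (9c). Finally, all summands in (10) vanish. □

This leads to the mixed-integer convex problem

$$\max_{x,z,q,\pi,y,\mu}\ Q-\operatorname{val}(z)\quad\text{s.t.}\quad x\in X,\ \ E(x,c).\tag{R}$$

Apart from the description of $X$, it has $O(|V|+|A|)$ variables and constraints. For gas networks,

$$F_a(q)=\tfrac13\Lambda_a|q|^3,\qquad F_a^*(y)=\tfrac23\Lambda_a^{-1/2}|y|^{3/2}.$$

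Both functions are second-order cone representable [2].

**Theorem 8.** *Under Assumption 1, Problem (R) has the optimal value $\max_{x\in X}\psi_0(x)\le\psi^*$. If Assumption 4 holds as well, then every attack is regular, and in every feasible point of (R), the triple $(z,q,\pi)$ solves the follower's problem (4). In this case, Problems (R) and (5) have the same optimal value and the same optimal attacks.*

*Proof.* By Lemmas 4, 5, and 7, every $x\in X$ extends to a feasible point of (R), and every such point has the objective value $\psi_0(x)$. Together with (8), this proves the first claim.

Under Assumption 4, we have $[P^-,P^+]=[\underline\pi,\bar\pi]$. Hence, (9c) implies all potential bounds. Moreover, $|q_a|\le Q$ and $|f_a(q_a)|\le\Delta$ hold, so that $|q_a|\le\bar q_a$. Every solution of $E(x,c)$ thus yields a feasible state, which is optimal by Theorem 6. □

For power laws, the quality of (R) deteriorates gradually if Assumption 4 fails.

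**Corollary 1.** *Let Assumptions 1 and 2 hold, let $x^0$ be an optimal attack of (R), and set*

$$\rho=\max\left\{\Big(\frac D\Delta\Big)^{1/r},\ \max_{a\in A}\frac{\min\{Q,(D/\Lambda_a)^{1/r}\}}{\bar q_a}\right\}.$$

*Then $Q-\psi^*\le Q-\psi(x^0)\le Q-\psi_0(x^0)\le\rho\,(Q-\psi^*)$.*

*Proof.* Only the last inequality needs an argument. Let $x$ be an optimal attack of (5), and let $(z,q,\pi)$ be a $c$-equilibrium of $G(x)$ that satisfies (9c). Divide $z$ and $q$ by $\rho\ge1$, and use the potentials $\underline\pi+(\pi_u-P^-)/\rho^r$. By the choice of $\rho$, this is a feasible state. Hence,

$$\rho\,(Q-\psi^*)\ge Q-\psi_0(x)\ge Q-\psi_0(x^0).\qquad\square$$

**Remark 9.** Constraint (9e) is tight at every solution, so Slater's condition fails. A violation still has a controlled effect. Consider a gas network, and let a point with binary $x$ satisfy (9a)–(9d) and violate (9e) by at most $\delta$. Let $(z^*,q^*)$ solve (7). The expression (10) is also nonnegative for $(z^*,q^*,\pi,y,\mu)$, which gives $J(z,q)-J(z^*,q^*)\le\delta$. The optimality of $(z^*,q^*)$ and the inequality $t|t|-s|s|\ge(t-s)^2/2$ for $t\ge s$ then yield $\sum_a\Lambda_a|q_a-q_a^*|^3/6\le\delta$. By Hölder's inequality,

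$$|\operatorname{val}(z)-\operatorname{val}(z^*)|\le\|q-q^*\|_1\le|A|^{2/3}\big(6\delta/\min_a\Lambda_a\big)^{1/3}.$$

## 5. An Exact Method for General Bounds

Without Assumption 4, some attacks may be irregular. We handle them with further limit vectors. Each limit vector prescribes a response to every attack, whether or not the attack disconnects the network.

For a $b$-equilibrium $(z,q,\pi)$ of $G(x)$ and a level $\gamma\ge0$, let $\Phi(x,b,\gamma)$ be the largest of the numbers

$$Q-\operatorname{val}(z)-\gamma,\qquad q_a-q_a^+,\qquad q_a^--q_a,\qquad a\in A,\tag{11}$$

$$(\pi_u-\pi_u^+)+(\pi_v^--\pi_v),\qquad u,v\text{ in the same component of }G(x).\tag{12}$$

By Lemma 5, this value does not depend on the choice of the equilibrium. The pairwise test (12) is known from the analysis of bookings [11]. We say that $b$ *covers $x$ at level $\gamma$* if $\Phi(x,b,\gamma)\le0$. It then also covers $x$ at every higher level.

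**Lemma 10.** *The vector $b$ covers $x$ at level $\gamma$ if and only if the pair $(z,q)$ of the $b$-equilibrium extends to a feasible state and has a load shed of at most $\gamma$. In this case, $\psi(x)\le\gamma$. Moreover, an optimal load $z$ of (4) covers $x$ at level $\psi(x)$.*

*Proof.* The potentials that fit $q$ arise from $\pi$ by adding a constant on each component $C$. A constant that meets the potential bounds exists if and only if

$$\max_{v\in C}(\pi_v^--\pi_v)\le\min_{u\in C}(\pi_u^+-\pi_u).$$

This means that the numbers (12) are nonpositive. The numbers (11) test the load shed and the flow bounds. The last claim holds because a feasible state with load $z$ is a $z$-equilibrium. □

For a finite set $B$ of limit vectors, the master problem searches for an attack that is not covered:

$$\max_{x\in X}\ \min_{b\in B}\ \Phi(x,b,\gamma).\tag{M}$$

To write it as a single-level problem, denote the $2|A|+1$ affine functions in (11) by $h_j$, and set

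$$R=Q+\gamma+\max_a(q_a^+-q_a^-)+\max_u\pi_u^+-\min_u\pi_u^-.$$

We maximize a variable $\eta$ over $x\in X$. For each $b\in B$, we include a separate copy of $E(x,b)$ and of the constraints

$$\begin{aligned}
&\sum_j\xi_j+\sum_{u\in V}\alpha_u=1,&&\text{(13a)}\\
&\sum_{a\in\delta^{\rm out}(u)}\omega_a-\sum_{a\in\delta^{\rm in}(u)}\omega_a=\alpha_u-\beta_u,\qquad|\omega_a|\le1-x_a,&&\text{(13b)}\\
&\eta\le h_j+4R(1-\xi_j),&&\text{(13c)}\\
&\eta+\zeta\le\pi_u-\pi_u^++4R(1-\alpha_u),\qquad-\zeta\le\pi_u^--\pi_u+4R(1-\beta_u),&&\text{(13d)}
\end{aligned}$$

for all $j$, $u\in V$, and $a\in A$. The variables $\xi,\alpha,\beta$ are binary, and $\omega,\zeta$ are continuous. Only $x$ and $\eta$ are shared between the copies.

**Lemma 11.** *This mixed-integer convex problem has the same optimal value and the same optimal attacks as (M).*

*Proof.* Fix $x$ and $b$. By Lemmas 4 and 7, the system $E(x,b)$ is solvable and describes a $b$-equilibrium. If $\xi_j=1$, then $\eta\le h_j$. Otherwise, $\alpha_u=1$ holds for exactly one node $u$. By (13b), exactly one node $v$ has $\beta_v=1$, and it lies in the component of $u$. Adding the two corresponding inequalities in (13d) bounds $\eta$ by the number (12). Thus, $\eta\le\Phi(x,b,\gamma)$.

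Conversely, let $\eta\le\Phi(x,b,\gamma)$, and select a term that attains the maximum. For a term (11), set $\omega=0$ and $\zeta=0$. For a term (12), let $\omega$ be a unit flow along a path from $u$ to $v$, and set $\zeta=\pi_v-\pi_v^-$. The numbers $|h_j|$, $|\pi_u-\pi_u^\pm|$, and $|\zeta|$ are at most $R$, and $\eta\le2R$. So the inequalities that are not selected hold as well. □

The complete method is as follows. An iteration is one pass through the loop.

> **Algorithm 1:** Interdiction by equilibrium responses
>
> **Input:** an absolute tolerance $\varepsilon\in[0,Q]$.
>
> 1. Solve (R) to obtain an attack $x$. If Assumption 4 holds, **return** $x$.
> 2. Set $B\leftarrow\{c\}$, $L\leftarrow-\infty$, and $\theta\leftarrow1-\varepsilon/(2Q)$.
> 3. **repeat**
> 4. &emsp; Solve (4) for $x$ to obtain $\psi(x)$ and an optimal load $z$.
> 5. &emsp; If $\psi(x)>L$, set $L\leftarrow\psi(x)$ and $x^*\leftarrow x$.
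> 6. &emsp; Set $B\leftarrow B\cup\{z,\theta z\}$.
> 7. &emsp; Solve (M) with $\gamma=L+\varepsilon$ to obtain its value $\eta$ and an optimal attack $x$.
> 8. **until** $\eta\le0$
> 9. **return** $x^*$.

**Theorem 12.** *Let Assumption 1 hold. Algorithm 1 terminates and returns an attack with a load shed of at least $\psi^*-\varepsilon$. For $\varepsilon=0$, this attack is optimal. Moreover, the following holds.*

*(i) The number of iterations is at most one plus the number of irregular attacks in $X$. Under Assumption 4, only Problem (R) is solved.*

*(ii) If $\varepsilon>0$ and Assumption 2 holds with $r\ge1$, the number of iterations is at most*

$$\Big(1+\frac{8\kappa Q}{\varepsilon}\Big)^{|T|},\qquad\text{where}\quad\kappa=\max\Big\{2,\ \frac{Q}{\min_a\bar q_a},\ \frac r\Delta\sum_{a\in A}f_a(Q)\Big\}.$$

*Proof.* Under Assumption 4, all claims follow from Theorem 8. So suppose that the loop is entered. If it stops, every attack is covered at level $L+\varepsilon$. Lemma 10 then gives $\psi^*\le L+\varepsilon=\psi(x^*)+\varepsilon$.

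(i) Let $x^0$ be the attack from Line 1. From the first iteration on, every regular attack $x$ satisfies

$$\psi_0(x)\le\psi_0(x^0)\le\psi(x^0)\le L,$$

so it is covered by $c$. Since $L$ never decreases, every evaluated attack stays covered by its own optimal load. If $\eta>0$, the attack from Line 7 is therefore irregular and new. This proves termination and (i).

(ii) Set $\delta=\varepsilon/(2\kappa)=(1-\theta)Q/\kappa$. We claim that the loads computed in Line 4 have pairwise $\ell_1$-distance greater than $\delta$.

Suppose that an iteration computes the solution $(z,q,\pi)$ for the attack $x$ and that an earlier load $\hat z$ satisfies $\|z-\hat z\|_1\le\delta$. When $x$ was selected, we had $\theta\hat z\in B$ and $L\ge Q-\operatorname{val}(\hat z)$. We show that $\theta\hat z$ covered $x$ at level $L+\varepsilon$, which contradicts $\eta>0$.

The loads $\theta z$, the flows $\theta q$, and the potentials $\theta^r\pi_u+(1-\theta^r)\underline\pi$ form a feasible state of $G(x)$, and hence a $\theta z$-equilibrium. Let $(\tilde z,\tilde q,\tilde\pi)$ be a $\theta\hat z$-equilibrium of $G(x)$. Lemma 5 gives

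$$\|\tilde q-\theta q\|_\infty\le\delta,\qquad\operatorname{val}(\tilde z)\ge\theta\operatorname{val}(z)-\delta.$$

We now check the three types of terms in $\Phi$. First, $(1-\theta)Q=\varepsilon/2$ and $\delta\le\varepsilon/4$ imply

$$Q-\operatorname{val}(\tilde z)\le Q-\operatorname{val}(z)+\frac\varepsilon2+\delta\le Q-\operatorname{val}(\hat z)+\frac\varepsilon2+2\delta\le L+\varepsilon.$$

Second, $\delta\le(1-\theta)\bar q_a$ and $\theta q_a^-\le\theta q_a\le\theta q_a^+$ imply $q_a^-\le\tilde q_a\le q_a^+$.

Third, all flows lie in $[-Q,Q]$, where $f_a$ has the Lipschitz constant $rf_a(Q)/Q$. Summing (2) along a path from $u$ to $v$ in $G(x)$ yields

$$\tilde\pi_u-\tilde\pi_v\le\theta^r(\pi_u-\pi_v)+\frac{r\delta}{Q}\sum_{a\in A}f_a(Q)\le\theta^r(\pi_u^+-\pi_v^-)+(1-\theta)\Delta\le\pi_u^+-\pi_v^-.$$

The last step uses $1-\theta\le1-\theta^r$ and $\Delta\le\pi_u^+-\pi_v^-$. This proves the claim.

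Every computed load has $\ell_1$-norm $2\operatorname{val}(z)\le2Q$. The $\ell_1$-balls of radius $\delta/2$ around these loads are thus disjoint and lie in a ball of radius $2Q+\delta/2$ in $\mathbb R^T$. Comparing volumes shows that there are at most $(1+4Q/\delta)^{|T|}$ of them. □

**Remark 13.** We compare Algorithm 1 with the method of [17].

(a) Except for Part (ii), the proof only needs a nondecreasing level of at least $L$. The level $(1+\varepsilon)L$ therefore gives a relative guarantee.

(b) With tolerance zero, the bound of [17] disposes of an attack exactly if the reference load can still be transported. By Lemma 10, the same load covers this attack in (M).

(c) For a fixed number of terminals, the bound in (ii) is polynomial in $\kappa$ and $Q/\varepsilon$. The method of [17] admits no such bound, since the instances of Proposition 2 have $|T|=3$, $Q=4K$, and $\kappa=128K^3$.

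(d) Problem (M) grows with $B$. It also tests a given level instead of returning an upper bound in every iteration, as the method of [17] does.

## 6. Why a Single Deviating Bound Is Difficult

It is natural to ask whether one problem of the type (R) could handle general bounds. To answer this, we consider the following *gap problem*. We are given a gas network with rational data, the set $X=\{x\in\{0,1\}^A:\sum_ax_a\le K\}$, and rationals $\gamma$ and $\varepsilon>0$. It is promised that $\psi^*\ge\gamma+\varepsilon$ or $\psi^*\le\gamma$, and we have to decide whether the former holds.

**Theorem 14.** *(i) Under Assumptions 1 and 4, the gap problem is in NP.*

*(ii) The gap problem is $\Sigma_2^p$-hard under Assumptions 1–3, even if all numerators and denominators are polynomially bounded. This holds for instances that arise from a network with one common potential interval and flow bounds $\pm Q$ by (a) raising the lower potential bound of one exit. It also holds for instances that arise by (b) lowering the upper flow bound of one arc.*

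Suppose that the instances in (ii) could be transformed in polynomial time into single-level maximization problems with the same optimal value. Suppose also that these can be solved to any accuracy in polynomial time once their binary variables are fixed, as is the case for (R). Then $\mathrm{NP}=\Sigma_2^p$ would follow.

*Proof of Theorem 14(i).* We use a result of Hochbaum and Shanthikumar [10]. For a separable convex objective over a polytope with a totally unimodular constraint matrix, it provides a point within maximum-norm distance $\delta$ of a minimizer. The effort, including function evaluations, is polynomial in the input size and $\log(1/\delta)$.

This applies to (7) with $b=c$ after adding the redundant bounds $|q_a|\le Q$. By Lemma 4 and Theorem 8, we can thus compute $\psi(x)$ up to $\varepsilon/3$ in polynomial time. So an optimal attack is a certificate. □

For Part (ii), we reduce from clique interdiction. Given a graph $H$ on $\{1,\dots,n\}$ and integers $K$ and $k$, the question is whether there is a set $S$ of at most $K$ vertices such that $H-S$ has no clique of size $k$. This problem is $\Sigma_2^p$-complete [16]. We may assume $k\ge2$ and $K\le n$ and, after adding isolated vertices, $n\ge2k$.

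Let $g(y)=\operatorname{sgn}(y)\sqrt{|y|}$. The next lemma provides the binary choices of the follower.

**Lemma 15.** *For $y\in[0,450]$, let $U=g(225-y)$, $Z=g(y-25)$, and $\delta=100-7U-Z$. Then $\delta\ge0$. If $\delta\le1$, then $|U-15|\le\delta$ or $|U-14|\le2\sqrt\delta$.*

*Proof.* For $y\le25$, we have $U\in[\sqrt{200},15]$ and

$$\delta-(15-U)=85-6U+\sqrt{U^2-200}.$$

The right-hand side is concave in $U$ and nonnegative at both ends of the interval. Hence, $\delta\ge15-U\ge0$.

For $25\le y\le225$, we have $U^2+Z^2=200$ and thus $4\delta=(U-14)^2+(Z-2)^2$. For $y\ge225$, we have $U\le0$ and $Z<21$, so that $\delta>79$. □

*Proof of Theorem 14(ii).* An arc $a=(u,v)$ carries the flow $\Lambda_a^{-1/2}g(\pi_u-\pi_v)$, and we call $\Lambda_a^{-1/2}$ its conductance. A *bundle* consists of $N=10^7n^6$ identical parallel arcs, and its conductance is the sum of theirs.

**Construction.** The exits are $w$ and $t_1,\dots,t_n$. The entries are $s$, the nodes $m_1,\dots,m_n$, and a node $m_{ij}$ for each non-adjacent pair $\{i,j\}$ of $H$. With $\Gamma=5n-7k>0$, the network contains

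- bundles of conductance 1 on $(s,t_i)$, $(t_i,w)$, and $(m_i,t_i)$ for all $i$,
- bundles of conductance 1 on $(m_{ij},t_i)$ and $(m_{ij},t_j)$ for all nodes $m_{ij}$,
- a bundle of conductance $\Gamma/\sqrt{200}$ on $(s,w)$, and
- a single further arc $e_i=(m_i,t_i)$ of conductance 1 for all $i$.

All values $\Lambda_a$ are rational. The nodes $m_i$ have load 15, and the nodes $m_{ij}$ have load 29. Let $C$ be the sum of these loads, and set

$$W=\Gamma+15n-k+C,\qquad\varepsilon_0=\frac1{2800n^2}.$$

Since $n\ge4$, we have $W\le24n^2$. Each exit has load $W$, so that $Q=(n+1)W$. The entry $s$ has load $Q-C\ge W$, and we set $c=\ell$.

All potential bounds are $[0,225]$, and all flow bounds are $\pm Q$. If positive potential bounds are required, as in [17], add 1 to all of them. In Case (a), we raise $\pi_w^-$ to 25. In Case (b), we lower the upper flow bound of one arc of the bundle $(s,w)$ to $\Gamma/N$. Assumptions 1 and 2 hold, and Assumption 3 follows from $N>K$.

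**Claim 1.** *If $|S|\le K$ and $H-S$ has no $k$-clique, then attacking the arcs $e_i$, $i\in S$, leaves a throughput of less than $W-\varepsilon_0$.*

Suppose that a feasible state has a throughput of at least $W-\varepsilon_0$. In both cases, the tightened bound implies $\pi_s-\pi_w\le200$. So the bundle $(s,w)$ carries at most $\Gamma$.

Apply Lemma 15 to $y_i=\pi_{t_i}-\pi_s+225$, and denote the resulting numbers by $U_i$, $Z_i$, and $\delta_i$. The bundle $(s,t_i)$ carries $U_i$, and the bundle $(t_i,w)$ carries at most $Z_i$. Since the withdrawal at $w$ is nonnegative, we get $\Gamma+\sum_iZ_i\ge0$. Therefore,

$$7\sum_iU_i=100n-\sum_iZ_i-\sum_i\delta_i\le7(15n-k)-\sum_i\delta_i.\tag{14}$$

The throughput is at most $\Gamma+\sum_iU_i+\sum_mz_m$, where $m$ ranges over the entries other than $s$. Comparing this with $W-\varepsilon_0$ and using (14), we obtain

$$\delta_i\le7\varepsilon_0,\qquad z_m\ge c_m-\varepsilon_0,\qquad15n-k-\varepsilon_0\le\sum_iU_i\le15n-k.\tag{15}$$

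By Lemma 15, each $U_i$ lies within $7\varepsilon_0$ of 15 or within $1/(10n)$ of 14. Let $I$ be the set of indices of the second kind. Then $\sum_iU_i$ differs from $15n-|I|$ by at most $1/10$, and (15) gives $|I|=k$.

Since $k<n$, there is an $i\notin I$, and hence $\pi_s\ge U_i^2\ge225-210\varepsilon_0$. Every $j\in I$ thus satisfies

$$225-\pi_{t_j}=225-\pi_s+U_j^2\le210\varepsilon_0+14.025^2<14.1^2.$$

A bundle of conductance 1 therefore delivers less than $14.1$ to $t_j$. If $j\in I\cap S$, this gives $z_{m_j}<14.1$. If $i,j\in I$ are non-adjacent, it gives $z_{m_{ij}}<28.2$. Both contradict (15). So $I$ is a $k$-clique of $H-S$, and this contradiction proves Claim 1.

**Claim 2.** *If $H-S$ has a $k$-clique whenever $|S|\le K$, then every attack leaves a throughput of at least $W-\varepsilon_0/2$.*

Fix an attack, let $S$ consist of the indices of the attacked arcs $e_i$, and let $I$ be a $k$-clique of $H-S$. Each bundle loses at most the fraction $\nu=10^{-7}n^{-5}\ge K/N$ of its conductance. With $\chi=10n\nu$, we set

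$$\pi_s=225,\qquad\pi_w=25,\qquad\pi_{t_i}=\begin{cases}25+(2+\chi)^2,&i\in I,\\0,&i\notin I.\end{cases}$$

Then $\pi_{t_i}\le34$ for all $i$. Moreover, $g(225-\pi_{t_i})$ equals 15 for $i\notin I$ and lies in $[14-\chi,14]$ for $i\in I$.

Consider an entry $m\ne s$. Its injection depends continuously on $\pi_m$ and is at most $2\sqrt{34}<12$ for $\pi_m=34$. For $\pi_m=225$, it is at least $(1-\nu)(1-\chi)c_m>12$. Indeed, each $m_{ij}$ has a neighbor with potential 0, and each $m_i$ has a neighbor with potential 0 or retains $e_i$. So we can choose $\pi_m\in[34,225]$ such that $z_m=(1-\nu)(1-\chi)c_m$. All arcs leaving $m$ then carry nonnegative flow.

Each $t_i$ receives at least $13(1-\nu)$ from $s$ and sends at most 3 to $w$. Its withdrawal is thus nonnegative. Because $\Gamma+2k=5(n-k)$, the withdrawal at $w$ is at least

$$(1-\nu)\big(\Gamma+k(2+\chi)\big)-5(n-k)\ge(1-\nu)k\chi-5n\nu\ge0.$$

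The injection at $s$ lies between $(1-\nu)(1-\chi)(\Gamma+15n-k)$ and $\Gamma+15n-k$. Hence, the throughput is at most $W$, and all load bounds and the flow bounds $\pm Q$ hold. The tightened bound holds as well, since $\pi_w=25$ and $\pi_s-\pi_w=200$. The state is therefore feasible, and its throughput is at least

$$(1-\nu)(1-\chi)W\ge W-11n\nu\cdot24n^2\ge W-\varepsilon_0/2.$$

This proves Claim 2. The theorem follows with $\gamma=Q-W+\varepsilon_0/2$ and $\varepsilon=\varepsilon_0/2$. □

## 7. Conclusion

With a common potential interval and redundant flow bounds, interdiction of potential-based flows is a single mixed-integer convex problem. For general bounds, the same convex description gives an exact method that needs neither connectivity nor homogeneity. For gas networks, one tightened bound already causes $\Sigma_2^p$-hardness.

Several questions remain open. Our results are theoretical, and we have not compared running times with those in [17]. Such a study has to treat the duality-gap constraint with care; see Remark 9. Furthermore, Theorem 6 relies on all exits having the same weight and on the absence of controllable elements. Priorities among exits, compressors, and pumps therefore need new arguments.
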